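# How Many Instances Must Be Perturbed? A Threshold for Reusable Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data perturbation adds Gaussian noise to some training instances once and then trains as usual. We ask how many instances need noise, and how much, for *all* models later fitted to the perturbed dataset to be jointly differentially private. We answer this for losses that are polynomials of degree $r\ge2$ in a $d$-dimensional instance, with no convexity assumption and no limit on the number of models, parameters or full-batch iterations. For fixed $\epsilon$, it suffices to perturb any
$$k=\tilde O\big(d^{\,r-1}+\sigma^{-2r}\big)$$
instances with noise of scale $\sigma$. Both terms are necessary whenever some instance is left unperturbed. If all $n$ instances are perturbed and $r\ge3$, the least private noise level jumps near $n=d^{r-1}$, from $\tilde\Theta(1)$ to $\tilde\Theta(n^{-1/(2r)})$. Thus exact moments of noisy data become private within logarithmic factors of the sample size at which they stop identifying the data.

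## 1. Introduction

Trained models can disclose the individuals in their training data, and differential privacy (DP) (Dwork et al., 2006) is the standard protection. In empirical risk minimization (ERM), it is usually obtained by randomizing the output, the objective or the gradients (Chaudhuri et al., 2011; Bassily et al., 2014; Abadi et al., 2016). Each additional model then spends more of the privacy budget.

Kang et al. (2020a) randomize the training data instead. Their proposal has two distinctive features: only some instances receive noise, and the perturbed dataset is kept for further training. Their analysis linearizes the gradient in the noise and treats the result as fresh gradient noise. This does not account for reuse, since every later model sees the same noise through a different nonlinear function. We therefore ask:

> How many instances must be perturbed, and by how much, so that the perturbed dataset can be reused for ERM without limit?

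The losses must be restricted, because arbitrary empirical risks determine the whole dataset. We restrict their degree $r$ in the data. The question then becomes whether the *exact* moments of order at most $r$ are private. For $r=1$ this is the Gaussian mechanism. For $r=2$, Sheffet (2015) proved privacy after appending $d+O(\log(1/\delta)/\epsilon^2)$ rows of pure noise, using the explicit Wishart density. For $r\ge3$ no such density is available. The only guarantees we know of come from local privacy and shuffling, which perturb every instance with $\sigma=\tilde\Omega(1)$.

We give bounds for every $r\ge 2$ that match up to logarithms for fixed $\epsilon$. There are about $d^r$ moments and $kd$ noise coordinates, so counting dimensions suggests $k\gtrsim d^{r-1}$. Our main theorem says that this count is essentially sufficient, and that beyond it the required noise does not depend on the dimension. Normal approximation cannot explain this: already for $r=2$, the moments are close to Gaussian in total variation only when $k\gg d^3$ (Bubeck et al., 2016).

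Section 2 fixes notation. Section 3 proves the privacy theorem. Section 4 gives lower bounds and a utility analysis. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Preliminaries

The degree $r\ge2$ is fixed. The letters $C,c$ denote positive constants that depend only on $r$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $b,b_i$ for independent standard Gaussian vectors in $\mathbb R^d$. Tildes hide powers of $\log(n/\delta)$.

### 2.1. Empirical Risk Minimization

A dataset is $D=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^d$ and $|z_i|\le1$. A label, if present, is one of the coordinates. The empirical risk is $R_D(\theta)=\frac1n\sum_i\ell(z_i,\theta)$.

A loss has *degree $r$* if $\ell(\cdot,\theta)$ is a polynomial of degree at most $r$ for every $\theta$. Least squares has degree 2. The squared loss of a predictor of degree $q$, such as a network with polynomial activations, has degree $2q$.

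A *degree-$r$ learner* is any procedure that accesses the data only through empirical risks of such losses. It may evaluate, differentiate or minimize as many of them as it likes, adaptively. Put
$$\Phi(z)=(z^\alpha)_{1\le|\alpha|\le r}\in\mathbb R^N,\qquad N=\binom{d+r}{r}-1 .$$
Every degree-$r$ learner is a post-processing of the moment vector $\sum_i\Phi(z_i)$. Conversely, the smooth, strongly convex loss
$$\ell_r(z,\theta)=\tfrac12|\theta|^2-\theta\cdot\Phi(z)\tag{1}$$
has empirical minimizer $\frac1n\sum_i\Phi(z_i)$.

We identify $f\in\mathbb R^N$ with the polynomial $f(z)=f\cdot\Phi(z)$.

### 2.2. Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$$
for every event $E$ and all $D,D'$ differing in one instance.

For datasets differing in $j$ instances, iteration gives the bound $e^{j\epsilon}(\mathbb P[\mathcal A(D')\in E]+j\delta)$. We assume throughout that $0<\epsilon\le1$ and $0<\delta\le1/4$.

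### 2.3. Gaussian Polynomials

**Lemma 1.** Let $P$ be a polynomial of degree at most $s$ on $\mathbb R^d$, with values in a Euclidean space. Then:

1. $\operatorname{Var}P(b)\le\mathbb E|\nabla P(b)|^2\le s\operatorname{Var}P(b)$.
2. $\|P(b)\|_{L^q}\le q^{s/2}\|P(b)\|_{L^2}$ for $q\ge2$.
3. $\mathbb E\,|b|^2|P(b)|^2\le(2d+4s)\,\mathbb E|P(b)|^2$.
4. If $s\le r$, then $|P(y)|^2\le C(|y|^2+\sqrt d)^s\,\mathbb E|P(b)|^2$ for all $y$.

*Proof.* Part 1 follows from the Hermite expansion. Part 2 is Gaussian hypercontractivity (Janson, 1997).

For part 3, integration by parts gives
$$\mathbb E|b|^2|P|^2=d\,\mathbb E|P|^2+\mathbb E\,b\cdot\nabla|P|^2\le d\,\mathbb E|P|^2+\tfrac12\mathbb E|b|^2|P|^2+2\,\mathbb E|\nabla P|^2 .$$
Rearrange and use part 1.

For part 4, let $h_\alpha$ be the orthonormal Hermite polynomials. Mehler's formula gives, for $0<t<1$,
$$\sum_{|\alpha|\le s}h_\alpha(y)^2\le t^{-s}\sum_\alpha t^{|\alpha|}h_\alpha(y)^2=t^{-s}(1-t^2)^{-d/2}e^{t|y|^2/(1+t)} .$$
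Take $t=1/(2|y|^2+2\sqrt d)$ and apply Cauchy–Schwarz. ∎

We also use the matrix Chernoff bounds (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices, each of operator norm at most $\eta$, and suppose $\mu_-I\preceq\mathbb EY\preceq\mu_+I$. Then
$$\mathbb P[\lambda_{\min}(Y)\le\mu_-/2]\le Ne^{-\mu_-/(8\eta)},\qquad \mathbb P[\lambda_{\max}(Y)\ge6\mu_+]\le N2^{-6\mu_+/\eta}.\tag{2}$$

## 3. Reusable Data Perturbation

**Algorithm 1**

1. **Input:** a dataset $D$, a fixed set $\mathcal I$ of $k\ge1$ indices, and a scale $\sigma>0$.
2. Replace $z_i$ by $z_i+\sigma b_i$ for each $i\in\mathcal I$. Call the result $D_{\rm priv}$.
3. Run a degree-$r$ learner on $D_{\rm priv}$ and publish its output.

The set $\mathcal I$ may be public. The dataset $D_{\rm priv}$ is not published. We call Algorithm 1 *private for degree $r$* if it is $(\epsilon,\delta)$-DP for every degree-$r$ learner. By Section 2.1, this is equivalent to privacy of the moment vector of $D_{\rm priv}$, and also to privacy of exact ERM with the single loss (1).

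**Theorem 1.** There is a constant $C_0=C_0(r)$ such that Algorithm 1 is private for degree $r$ whenever
$$k\ \ge\ C_0\,L^{r+4}\left((d+L)^{r-1}+\frac{\sigma^{-2r}+d^{r/2}}{\epsilon^2}\right),\qquad L=\log(k/\delta).\tag{3}$$

The proof moves the changed instance along a segment and bounds how fast the output law changes. The hard case is when that instance is itself perturbed. Its noise multiplies the change in the higher moments, so conditioning on this noise would lead to the much stronger requirement $k\gtrsim d^{r-1}/(\sigma\epsilon)^2$. We average over it instead (Lemma 3). This produces high derivatives of a test function, and the noise of the other instances absorbs them one at a time (Lemma 2).

### 3.1. Setting Up the Proof

Divide all instances by $\sigma$, which changes the moment vector by an invertible linear map. The centers $a_i=z_i/\sigma$ have norm at most $A=\max\{1,1/\sigma\}$. Put
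$$B=A^2+\sqrt d,\quad \Lambda=d+A^2+L,\quad p=\lceil L\rceil,\quad J=\lceil3L\rceil,\quad m=\lfloor(k-1)/J\rfloor .$$
The constants $C,c$ below do not depend on $C_0$, which is chosen last. In particular, we may assume that $k$ and $L$ are large. Condition (3) gives $m\ge k/(2J)$, $N\le e^{rL}$, and
$$L^{r+4}\Lambda^{r-1}/k\le C/C_0,\qquad L^{r+4}B^r/k\le C\epsilon^2/C_0.\tag{4}$$

Fix two adjacent datasets. Among the perturbed instances on which they agree, choose $J$ disjoint groups of size $m$. All other unchanged instances add an independent vector with the same law under both datasets. By post-processing, we may omit them.

Define Hilbert norms on $\mathbb R^N$ by
$$\|v\|_a=\sup\{f\cdot v:\operatorname{Var}f(a+b)\le1\},\qquad\|v\|^2=\frac1{Jm}\sum_i\|v\|_{a_i}^2 ,$$
where the sum runs over all grouped instances. Write $\langle\cdot,\cdot\rangle_a$ and $\langle\cdot,\cdot\rangle$ for their inner products. Tensor powers of $\mathbb R^N$ carry the Hilbert norm induced by $\|\cdot\|$. Parts 1 and 4 of Lemma 1 give
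$$\|\Phi(y)\|^2\le C(|y|^2+B)^r,\qquad\|\partial_u\Phi(y)\|^2\le C(|y|^2+B)^{r-1}|u|^2 .\tag{5}$$

### 3.2. The Noise of the Other Instances

**Lemma 2.** Consider one group, with centers $a_1,\dots,a_m$, and let $S(x)=\sum_i\Phi(a_i+x_i)$ for $x\in\mathbb R^{md}$. There is a compactly supported law $\nu$ within total variation $e^{-2L}$ of the standard Gaussian law $\gamma$. There is also a linear functional $\xi$ on $\mathbb R^N$, depending on $x$, such that for all smooth $g$ and all $v$,
$$\mathbb E_\nu\nabla g(S)[v]=\mathbb E_\nu\,g(S)\xi(v),\qquad\|\xi(v)\|_{L^p(\nu)}\le\tau\|v\|,\qquad\tau=CL^2/\sqrt k .$$

*Proof.* Let $Q(f)=\sum_i\mathbb E|\nabla f(a_i+b)|^2$, $\rho=\sqrt d+\sqrt{8L}$ and $\beta=\Lambda^{r-1}/m$. By (4), $\beta\le C/(C_0L)$.

Apply parts 4 and 1 of Lemma 1 to $\nabla^jf(a_i+\cdot)$, and average over $i$. For $|y|\le A+\rho+1$ and $j=1,2,3$, this gives
$$|\nabla^jf(y)|^2\le C\beta\Lambda^{1-j}Q(f).\tag{6}$$

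*Step 1: a good set.* Let $G$ consist of the points $x$ with $\max_i|x_i|\le\rho$ such that, for every $f$,
$$\sum_i|\nabla f(a_i+x_i)|^2\ge Q(f)/4,\qquad\sum_i|\nabla^2f(a_i+x_i)|^2\le6r\,Q(f).\tag{7}$$
Multiply each summand by $\mathbf 1\{|x_i|\le\rho\}$ and view it as a quadratic form in $f$. By (6), it is at most $C\beta Q$.

The second truncated sum has mean at most $rQ$. Since $\mathbb P[|b|>\rho]\le e^{-4L}$, Cauchy–Schwarz and Lemma 1(2) show that the first has mean at least $(1-4^re^{-2L})Q\succeq Q/2$. Hence (2) gives
$$\gamma(G^c)\le me^{-4L}+2Ne^{-c/\beta}\le e^{-2L}.$$

*Step 2: a vector field that translates $S$.* Take a $Q$-orthonormal basis $f_1,\dots,f_N$ and use the coordinates $(f_l\cdot v)_l$ on $\mathbb R^N$. Call their Euclidean norm $|v|_Q$, and let $M(x)$ be the Jacobian of $S$ in these coordinates.

Suppose $\operatorname{dist}(x,G)<1$ and $Q(f)=1$. The Hessian of $f\cdot S$ is block diagonal, so (6) and (7) imply
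$$|\nabla(f\cdot S)(x)|\ge\tfrac12-C\sqrt\beta\ge\tfrac14,\qquad|\nabla^2(f\cdot S)(x)|\le\sqrt{6r}+C\sqrt\beta\le C.\tag{8}$$
Moreover, for every $u=(u_1,\dots,u_m)$, (6) gives
$$|\nabla^2S(x)[u,\cdot]|^2=\sum_{i=1}^m\sum_{e=1}^d\ \sup_{Q(f)=1}\big(\partial_e\partial_{u_i}f(a_i+x_i)\big)^2\le\frac{C\beta d}{\Lambda}|u|^2\le|u|^2.\tag{9}$$

By (8), $MM^\top\succeq I/16$. Define $w=(MM^\top)^{-1}v$ and $u=M^\top w$. Then $Mu=v$, $|u|\le4|v|_Q$ and $|w|\le16|v|_Q$.

Let $\Pi$ be the orthogonal projection onto the row space of $M$. Differentiating $u=M^\top w$ and $Mu=v$ gives, respectively,
$$(I-\Pi)\nabla u=(I-\Pi)\sum_lw_l\nabla^2(f_l\cdot S),\qquad\Pi\nabla u=-M^\top(MM^\top)^{-1}\nabla^2S[u,\cdot].$$
Thus $|\nabla u|\le C|v|_Q$, by (8) and (9).

*Step 3: integration by parts.* Choose a smooth, 4-Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $G$ and supported within distance $3/4$ of $G$. Mollifying a function of the distance to $G$ gives one. The field $U=\chi u$ is smooth and compactly supported, with $|U|,|\nabla U|\le C|v|_Q$.

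Write $\operatorname{div}^*U=x\cdot U-\operatorname{div}U$. If a smooth field $V$ has $|V|,|\nabla V|\le\frac12$, then $x\mapsto x+V(x)$ is a diffeomorphism, and
$$\log\det(I+\nabla V)\ge\operatorname{div}V-|\nabla V|^2 .$$
Changing variables yields
$$1=\mathbb E_\gamma\big[e^{-x\cdot V-|V|^2/2}\det(I+\nabla V)\big]\ge e^{-3/8}\,\mathbb E_\gamma e^{-\operatorname{div}^*V}.$$
Taking $V=\pm cU/|v|_Q$ shows that $\|\operatorname{div}^*U\|_{L^p(\gamma)}\le Cp|v|_Q$.

Let $\nu=\chi^p\gamma/\mathbb E_\gamma\chi^p$. Since $\nu\ge\mathbf 1_G\gamma$, its distance from $\gamma$ is at most $\gamma(G^c)$. On $\{\chi>0\}$, set
$$\xi(v)=\frac{\operatorname{div}^*U-(p-1)\nabla\chi\cdot u}{\chi},$$
which is linear in $v$. Because $Mu=v$, Gaussian integration by parts gives
$$\mathbb E_\gamma\,\chi^p\nabla g(S)[v]=\mathbb E_\gamma\,\chi^{p-1}U\cdot\nabla(g\circ S)=\mathbb E_\gamma\,\chi^pg(S)\xi(v).$$
In $\mathbb E_\nu|\xi(v)|^p$ the powers of $\chi$ cancel, so $\|\xi(v)\|_{L^p(\nu)}\le Cp|v|_Q$.

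Finally, Lemma 1(1) gives $f\cdot v\le\|v\|_{a_i}(\mathbb E|\nabla f(a_i+b)|^2)^{1/2}$ for each $i$. Averaging over the group and using Cauchy–Schwarz, we obtain
$$|v|_Q^2\le m^{-2}\sum_{i=1}^m\|v\|_{a_i}^2\le(J/m)\|v\|^2 .$$
Since $p\sqrt{J/m}\le CL^2/\sqrt k$, the lemma follows. ∎

Now give the $J$ groups independent noise with these modified laws, and let $\mathbf S$ be their total moment vector. For $j\le J$, put $\Xi_j=\xi^{(1)}\otimes\dots\otimes\xi^{(j)}$, with one factor from each of the first $j$ groups. Every fixed tensor $T$ of order $j$ satisfies
$$\mathbb E\,\nabla^jg(\mathbf S)[T]=\mathbb E\,g(\mathbf S)\Xi_j(T),\qquad\|\Xi_j(T)\|_{L^p}\le\tau^j\|T\|.\tag{10}$$
The identity follows for product tensors by using one group for each derivative, and then extends by linearity. For the bound, write $T=\sum_lv_l\otimes E_l$ with the $E_l$ orthonormal. Minkowski's inequality gives
$$\Big\|\sum_l\xi^{(1)}(v_l)^2\Big\|_{L^{p/2}}\le\tau^2\sum_l\|v_l\|^2=\tau^2\|T\|^2 .$$
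Condition on the first group and apply induction to the tensor $\sum_l\xi^{(1)}(v_l)E_l$.

### 3.3. The Noise of the Changed Instance

Let $a(t)=a(0)+th$, for $0\le t\le1$, join the two centers of the changed instance. Then $|a(t)|\le A$ and $|h|\le2A$. Put $X_t=\Phi(a(t)+b)$ if that instance is perturbed, and $X_t=\Phi(a(t))$ otherwise.

**Lemma 3.** For each $t$, there are deterministic tensors $T_1,\dots,T_{J-1}$ and a tensor-valued polynomial $\varphi_J$ such that
$$\frac{d}{dt}\mathbb E\,g(X_t)=\sum_{j=1}^{J-1}\mathbb E\,\nabla^jg(X_t)[T_j]+\mathbb E\,\nabla^Jg(X_t)[\varphi_J(b)]\tag{11}$$
for every smooth $g$ whose derivatives grow at most polynomially. With $\omega=C(JB)^{r/2}$,
$$\|T_j\|\le2^{j-1}\omega^j,\qquad\|\varphi_J(b)\|_{L^p}\le2A\,(Cp^r\Lambda^{r-1})^{J/2}.$$

*Proof.* We use A. Markov's inequality: a polynomial $P$ of degree $s$ on $[0,1]$ satisfies $\sup\|P'\|\le2s^2\sup\|P\|$.

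If the instance is unperturbed, take $T_1=\dot X_t$ and let all other terms be zero. Then (5) and Markov's inequality give $\|T_1\|\le\omega$. Assume from now on that it is perturbed.

*Step 1: the expansion.* Let $\mathcal L=-\Delta+b\cdot\nabla$, which multiplies Hermite polynomials by their degree. Define
$$\varphi_1=\partial_h\Phi(a(t)+b),\qquad\psi_j=\mathcal L^{-1}(\varphi_j-\mathbb E\varphi_j),\qquad\varphi_{j+1}=\sum_{e=1}^d\partial_e\psi_j\otimes\partial_e\Phi(a(t)+b).$$
Gaussian integration by parts gives
$$\mathbb E\,\nabla^jg(X_t)[\varphi_j]=\mathbb E\,\nabla^jg(X_t)[\mathbb E\varphi_j]+\mathbb E\,\nabla^{j+1}g(X_t)[\varphi_{j+1}].$$
Iterating proves (11), with $T_j$ the symmetrization of $\mathbb E\varphi_j$.

*Step 2: the remainder.* The degree of $\varphi_j$ is at most $rj$, and its Hermite expansion gives $\mathbb E\|\nabla\psi_j\|^2\le\mathbb E\|\varphi_j\|^2$. By (5),
$$\|\varphi_{j+1}\|^2\le C\big(|b|^{2(r-1)}+B^{r-1}\big)\|\nabla\psi_j\|^2 .$$
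Apply Lemma 1(3) to $b^{\otimes i}\otimes\nabla\psi_j$ for $i=r-2,\dots,0$. Since $j\le J\le C\Lambda$, we get
$$\mathbb E\|\varphi_{j+1}\|^2\le C\Lambda^{r-1}\mathbb E\|\varphi_j\|^2 .$$
Similarly, $\mathbb E\|\varphi_1\|^2\le C\Lambda^{r-1}|h|^2$. Lemma 1(2) now gives the bound on $\varphi_J$.

*Step 3: the moments of $X_t$.* Let $X,X'$ be independent copies of $X_t$. We claim that
$$\big\|\langle X,X'\rangle\big\|_{L^2}\le CB^r .\tag{12}$$
By the triangle inequality, it suffices to prove this for each $\langle\cdot,\cdot\rangle_{a_i}$. Expanding in an orthonormal basis shows that the left side is then the Frobenius norm of the quadratic form
$$f\mapsto\mathbb E\big(f(a(t)+b)-f(0)\big)^2,$$
taken relative to $\operatorname{Var}f(a_i+b)$. Add a constant to $f$ so that $\mathbb Ef(a_i+b)=0$. The form is at most $2f(0)^2+2\,\mathbb Ef(a(t)+b)^2$, and the Frobenius norm is monotone on positive semidefinite forms.

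The first term has rank one, and its norm is at most $CB^r$ by Lemma 1(4).

For the second term, enlarge the space to all polynomials of degree at most $r$, with squared norm $\mathbb Ef(a_i+b)^2$. Rotate so that $a(t)-a_i$ lies on the first axis, and write
$$f(a_i+x)=\sum_\alpha q_\alpha(x_1)\,h_\alpha(x_2,\dots,x_d),\qquad\deg q_\alpha\le r-|\alpha| .$$
Both the norm and the form are block diagonal in $\alpha$. A block with $|\alpha|=l$ has size at most $r+1$. Its operator norm is at most $CA^{2(r-l)}$, by Lemma 1(4) in dimension one. There are at most $d^l$ such blocks. The squared Frobenius norm is therefore at most $C\sum_{l\le r}d^lA^{4(r-l)}\le CB^{2r}$, which proves (12).

Let $\mu_j(t)=\mathbb EX_t^{\otimes j}$. The variable $\langle X,X'\rangle$ is a Gaussian polynomial of degree at most $2r$. For $j\le J$, Lemma 1(2) gives
$$\|\mu_j(t)\|^2=\mathbb E\langle X,X'\rangle^j\le(CJ^rB^r)^j .$$
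Also, $\mu_j$ is a polynomial of degree at most $rj$ in $t$. By Markov's inequality, $\|\mu_j\|,\|\dot\mu_j\|\le\omega^j$ for a suitable constant in $\omega$.

*Step 4: the tensors $T_j$.* For $j<J$, substitute $g(x)=(f\cdot x)^j$ into (11). The remainder vanishes. Since $f$ is arbitrary,
$$\frac{\dot\mu_j}{j!}=\sum_{i=1}^j\frac{\operatorname{Sym}(T_i\otimes\mu_{j-i})}{(j-i)!}.$$
Symmetrization does not increase the norm, so $\|T_j\|\le\omega^j+\sum_{i<j}\|T_i\|\omega^{j-i}$. Induction gives $\|T_j\|\le2^{j-1}\omega^j$. ∎

### 3.4. Privacy Guarantees

*Proof of Theorem 1.* Let $g:\mathbb R^N\to[0,1]$ be smooth and compactly supported, and set $F(t)=\mathbb E\,g(\mathbf S+X_t)$. Apply (11) conditionally on $\mathbf S$, and then (10) conditionally on $b$. This gives
$$F'(t)=\mathbb E\big[g(\mathbf S+X_t)W_t\big],\qquad W_t=\sum_{j=1}^{J-1}\Xi_j(T_j)+\Xi_J(\varphi_J(b)).$$
For large $C_0$, (4) gives $\tau\omega\le\epsilon/10$ and $C\tau^2p^r\Lambda^{r-1}\le e^{-2}$. Condition (3) also gives $A\le k$ and $\epsilon\ge k^{-1/2}$, while $e^{-J}\le k^{-3}$. Hence
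$$\|W_t\|_{L^p}\le\sum_{j\ge1}2^{j-1}(\tau\omega)^j+2Ae^{-J}\le\epsilon/e .$$

Hölder's inequality yields $|F'|\le(\epsilon/e)F^{1-1/p}$. Therefore
$$\Big|\frac d{dt}\log\big(F+e^{-L}\big)\Big|\le\frac\epsilon e\,e^{L/p}\le\epsilon ,$$
and so $F(0)\le e^\epsilon F(1)+2e^{-L}$.

Restoring Gaussian noise in the groups changes $F(0)$ and $F(1)$ by at most $Je^{-2L}$ each. The total additive error is at most $2e^{-L}+4Je^{-2L}\le6\delta/k\le\delta$. Finally, any indicator function can be approximated by such functions $g$ in $L^1$ of both output laws. ∎

## 4. Optimality and Performance

### 4.1. Lower Bounds

We need one result from algebraic geometry.

**Identifiability** (Chiantini et al., 2017, Theorem 1.1). Let $r\ge3$, $d\ge7$ and $n<\binom{d+r-1}{r}/d$. For $(y_1,\dots,y_n)$ outside a proper algebraic subset of $(\mathbb C^d)^n$, the tensor $\sum_iy_i^{\otimes r}$ has only one decomposition into $n$ summands of this form, up to order. The condition $d\ge7$ excludes the three exceptional cases of that theorem.

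**Theorem 2.** Let $n\ge2/\epsilon$ and $\delta\le\epsilon/100$. Suppose Algorithm 1 is private for degree $r$.

- **(a)** We have $k\sigma^{2r}\ge c/\epsilon^2$.
- **(b)** If $k<n$, then $k\ge N/d\ge d^{r-1}/r!$, however large $\sigma$ is.
- **(c)** If $k=n<d^{r-1}/r!$, $r\ge3$ and $d\ge7$, then $\sigma^2\ge1/(8\log(8en))$.

*Proof.* Let $D$ be the all-zero dataset, and let $e_1$ be the first basis vector.

**(a)** Let $D'$ have $j=\lceil1/\epsilon\rceil$ instances equal to $e_1$ and the rest zero. Let $Z$ be the sum, over $D_{\rm priv}$, of the $r$-th powers of the first coordinates. Its mean under $D'$ exceeds its mean under $D$ by at least $j$, because all moments of a standard Gaussian are nonnegative.

Suppose $k\sigma^{2r}\le\eta/\epsilon^2$ with $\eta\le1$. Under either dataset,
$$\operatorname{Var}Z\le C\big(k\sigma^{2r}+\min\{j,k\}\sigma^2\big)\le C\big(\eta j^2+j^{1-1/r}(\eta j^2)^{1/r}\big)\le C\eta^{1/r}j^2 .$$
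For small $\eta$, Chebyshev's inequality gives a threshold event with probability at most $0.01$ under $D$ and at least $0.99$ under $D'$. Privacy would imply $0.99\le e^2(0.01+j\delta)\le0.03e^2$, which is false.

**(b)** Let $\mathcal P$ be the set of polynomials on $\mathbb R^N$ that vanish at every sum $\sum_{i\le k}\Phi(y_i)$. Suppose $kd<N$. Then $\mathcal P\ne\{0\}$, because $N$ polynomials in $kd$ variables are algebraically dependent.

Give one unperturbed instance the value $z$ or $z'$, and let all other instances be zero. For $P\in\mathcal P$, the event $P(\text{output}-\Phi(z'))\ne0$ has probability zero under $z'$. It therefore has probability at most $\delta<1$ under $z$. Thus the polynomial
$$(y_1,\dots,y_k)\mapsto P\Big(\sum_i\Phi(y_i)+\Phi(z)-\Phi(z')\Big)$$
vanishes on a set of positive measure, and hence identically.

Taking $z=0$ or $z'=0$ shows that $\mathcal P$ is invariant under translation by $\pm\Phi(z)$ for every $|z|\le1$. These vectors span $\mathbb R^N$, and every $P\in\mathcal P$ vanishes at $0$. So every such $P$ vanishes on a full-rank lattice and is zero, a contradiction.

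**(c)** A proper algebraic subset of $(\mathbb C^d)^n$ meets $\mathbb R^{nd}$ in a null set. By identifiability, the moments of order $r$ almost surely determine the largest absolute first coordinate in $D_{\rm priv}$.

Under $D$, this value exceeds $1/2$ with probability at most $2ne^{-1/(8\sigma^2)}$. After one instance is changed to $e_1$, the probability is at least $1/2$. Privacy gives $\frac12\le2en\,e^{-1/(8\sigma^2)}+\frac14$, which rearranges to the claim. ∎

### 4.2. The Threshold

The term $d^{r/2}/\epsilon^2$ in (3) is dominated by the others if $\epsilon$ is fixed, if $\epsilon\ge d^{-(r-2)/4}$, or if $\sigma\le d^{-1/4}$. In each of these cases, Theorems 1 and 2 locate the boundary of privacy for $k<n$ at
$$k=\tilde\Theta\Big(d^{r-1}+\frac1{\epsilon^2\sigma^{2r}}\Big).$$
When every instance is perturbed, they give the following.

**Corollary 1.** Fix $r\ge3$ and $\epsilon$. Let $d\ge7$, let $n$ be large, and take $k=n$ and $\delta=n^{-2}$. The infimum $\sigma^*$ of the scales that are private for degree $r$ satisfies
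$$\sigma^*=\begin{cases}\tilde\Theta(1),&n<d^{r-1}/r!,\\[2pt]\tilde\Theta\big(n^{-1/(2r)}\big),&n\ge C_{r,\epsilon}\,d^{r-1}\log^{2r+3}n .\end{cases}$$

*Proof.* In the first range, the lower bound is Theorem 2(c). The upper bound is the Gaussian mechanism, which makes $D_{\rm priv}$ itself private at $\sigma=O(\sqrt{\log n})$. In the second range, use Theorem 1 and Theorem 2(a). ∎

For cubic losses, a polylogarithmic increase in $n$ near $d^2$ therefore lowers the necessary noise from about $1$ to about $d^{-1/3}$. Table 1 compares Theorem 1 with earlier guarantees.

| Method | Degree | Noisy instances | Noise scale |
|---|---|---|---|
| Gaussian mechanism | $1$ | any $k$ | $k^{-1/2}$ |
| Wishart noise (Sheffet, 2015) | $2$ | $d$ appended rows | $1$ |
| Local privacy or shuffling | any | all $n$ | $1$ |
| Theorem 1 | any $r\ge2$ | any $k\gtrsim d^{r-1}$ | $k^{-1/(2r)}$ |

*Table 1. Sufficient noise for releasing exact moments, for fixed $\epsilon$ and up to logarithms.*

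**Remark 1.** Kang et al. (2020a) select instances by thresholding their influence (Koh & Liang, 2017). Theorem 1 needs no selection: any fixed set of the right size protects even the most influential instance outside it. Choosing $\mathcal I$ by an influence threshold would in fact destroy privacy. For the loss (1) and the all-zero dataset, all influences vanish, nothing is perturbed, and the output is $0$. After one instance is changed to $e_1$, the output is almost surely nonzero.

### 4.3. Utility

Perturbing only part of the data does improve accuracy, as Kang et al. anticipated. Let $\theta^*$ and $\theta_{\rm priv}$ be the unconstrained minimizers of $R_D$ and $R_{D_{\rm priv}}$.

**Theorem 3.** Suppose $\ell$ has degree $r$, each $\ell(z,\cdot)$ is differentiable and $\lambda$-strongly convex, and $R_D$ is $\kappa$-smooth. Let $q(z)=\nabla_\theta\ell(z,\theta^*)$, and suppose $|\nabla^jq(z)|\le H$ for $1\le j\le r$ and $|z|\le1$. If $\sigma\le d^{-1/4}$, then
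$$\mathbb E\big[R_D(\theta_{\rm priv})-R_D(\theta^*)\big]\le\frac{C\kappa H^2}{\lambda^2}\cdot\frac{dk^2\sigma^4+k\sigma^2}{n^2}.$$

*Proof.* Strong convexity and smoothness bound the excess risk by $\kappa|\nabla R_{D_{\rm priv}}(\theta^*)|^2/(2\lambda^2)$. Since $\nabla R_D(\theta^*)=0$,
$$n\nabla R_{D_{\rm priv}}(\theta^*)=\sum_{i\in\mathcal I}\sum_{j=1}^r\frac{\sigma^j}{j!}\nabla^jq(z_i)[b_i^{\otimes j}].$$
Taking one trace increases a Frobenius norm by a factor of at most $\sqrt d$. By Wick's formula, the term of order $j$ therefore has mean of norm at most $CH(\sigma^2\sqrt d)^{j/2}$, and mean zero if $j$ is odd. By Lemma 1(1) and Wick's formula, its variance is at most $CH^2\sigma^2(\sigma^2\sqrt d)^{j-1}$.

Each instance thus contributes a mean of norm at most $CH\sigma^2\sqrt d$ and a variance of at most $CH^2\sigma^2$. Summing the $k$ independent contributions proves the claim. ∎

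**Remark 2.** Fix $d$, $\epsilon$ and the constants of the loss, and let $\delta=n^{-2}$. Theorems 1 and 3 give excess risk $\tilde O(n^{-2})$ with $\sigma=d^{-1/4}$ and polylogarithmic $k$. If instead $k=n$, then for the loss (1) each of the $d$ coordinates $z_e^2$ of the minimizer has bias $\sigma^2$. By Theorem 2(a), the expected excess risk is then at least $d\sigma^4/2=\Omega(n^{-2/r})$. For an unmodified solver, selective perturbation is polynomially better.

## 5. Related Work

Fukuchi et al. (2017) perturb the coefficients of a quadratic loss so as to reproduce objective perturbation for one model. Kang et al. (2020a; 2020b) propose input noise for general losses; our proofs do not use their claims. Watkins & Arora (2026) also study noise drawn once, for the last iterate of gradient descent on a linearly perturbed objective.

Amplification by shuffling (Feldman et al., 2021) covers every symmetric learner, but it allows the noisy instances to be revealed. The test in Theorem 2(c) then forces $\sigma\gtrsim1/\sqrt{\log n}$. Dufraiche et al. (2026) remove the bias of locally private Gaussian inputs with an inverse Weierstrass transform. That transform preserves degree, so Theorem 1 also covers polynomial losses debiased in this way.

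The closest result is the Wishart mechanism of Sheffet (2015), which was likewise motivated by running many regressions. In its setting of second moments and centered rows of pure noise, it has better dependence on $\epsilon$ and $\log(1/\delta)$ than (3). Theorem 1 allows every degree, arbitrary centers and vanishing noise. For moment tensors, the central limit theorem of Mikulincer (2022) requires $k\gg d^{2r-1}$, far above our threshold.

The proof builds on several known ideas:

- Lemma 2 is a localized Malliavin integration by parts (Nualart, 2006). Its exponential bound comes from the change of variables of Ramer (1974).
- Assigning derivatives to independent summands is familiar from local limit theory (Bobkov et al., 2014).
- The recursion in Lemma 3 is the cumulant expansion of Nourdin & Peccati (2010).
- The use of two independent copies follows second-moment bounds for detecting a spiked tensor (Montanari et al., 2015).

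The new part is to combine these, with non-Gaussian moment noise and arbitrary centers, down to $k\approx d^{r-1}$.

## 6. Conclusions

For fixed $\epsilon$, about $d^{r-1}+\sigma^{-2r}$ perturbed instances make a dataset safe for unlimited degree-$r$ ERM, and no substantially smaller fixed proper subset does. When all instances are perturbed and $r\ge3$, the necessary noise drops by a polynomial factor at the identifiability threshold of the moment tensor.

These results describe what data perturbation can achieve. They do not claim better accuracy than adding noise directly to the moments, and they do not cover learners that read individual instances, such as single-sample SGD. The exact logarithmic factors remain open, as does the sharp dependence on $\epsilon$ when both $\epsilon<d^{-(r-2)/4}$ and $\sigma>d^{-1/4}$.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. In *CCS*, 2016.

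Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

Bobkov, S., Chistyakov, G., and Götze, F. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 2014.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 2016.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.

Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. On generic identifiability of symmetric tensors of subgeneric rank. *Transactions of the AMS*, 2017.

Dufraiche, J., Mangold, P., Perrot, M., and Tommasi, M. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

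Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

Fukuchi, K., Tran, Q. K., and Sakuma, J. Differentially private empirical risk minimization with input perturbation. In *Discovery Science*, 2017.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Kang, Y., et al. Differentially private ERM based on data perturbation. Preprint, 2020a.

Kang, Y., Liu, Y., Niu, B., Tong, X., Zhang, L., and Wang, W. Input perturbation: A new paradigm between central and local differential privacy. arXiv:2002.08570, 2020b.

Koh, P. W. and Liang, P. Understanding black-box predictions via influence functions. In *ICML*, 2017.

Mikulincer, D. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *International Mathematics Research Notices*, 2022.

Montanari, A., Reichman, D., and Zeitouni, O. On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *NeurIPS*, 2015.

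Nourdin, I. and Peccati, G. Cumulants on the Wiener space. *Journal of Functional Analysis*, 2010.

Nualart, D. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

Ramer, R. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.

Sheffet, O. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056, 2015.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Watkins, A. and Arora, R. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
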